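# Exact trade-offs between estimation and testing for linear fits of additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatla (2022) studies generalized likelihood ratio (GLR) and loss function (LF) tests for one component of an additive model, and suggests that a fit tuned for estimation may also serve for testing. We determine how far this suggestion can be carried by any linear smoother. The components lie in a Sobolev ellipsoid of smoothness $\eta\ge2$, and the covariates have uniform marginals and a positive Lipschitz joint density. The impossibility results assume Gaussian errors, and the matching constructions need four moments. Let $e$ and $\tau$ be the sample-size efficiencies of the fit and of the test, relative to the bounds of Pinsker and Ermakov. For the GLR test, the best attainable pairs satisfy
$$\Big(\frac1e-1\Big)\Big(\frac1{\tau^2}-1\Big)=\frac{\eta+1}{4\eta+1}.$$
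Thus one fit can attain both optimal rates, but not both optimal constants. Subtracting a fraction of the quadratic LF statistic from twice the GLR statistic brings $\tau$ arbitrarily close to one if and only if $e\le\eta/(\eta+1)$. We also find the exact asymptotic power of the LF test alone. With quadratic loss, it reaches the optimal testing rate only when $e$ falls to order $n^{-1/(4\eta+1)^2}$.

*Keywords:* Generalized likelihood ratio, Loss function, Minimax testing, Pinsker constant, Wilks phenomenon

## 1 Introduction

Additive models describe a multivariate regression function through one curve per covariate. The observations $\{Y_i,X_{i1},\ldots,X_{id}\}_{i=1}^n$ follow
$$Y_i=m_0+\sum_{j=1}^d m_j(X_{ij})+\epsilon_i,\qquad i=1,\ldots,n, \tag{1}$$
where $d\ge1$ is fixed and the components are centered. A fit of (1) is commonly used both to estimate the regression function and to test
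$$H_0:m_d=0\qquad\text{against}\qquad H_1:\|m_d\|_2\ge\rho. \tag{2}$$

Each task has a sharp optimality theory. For a curve of smoothness $\eta$, the minimax squared error has order $n^{-2\eta/(2\eta+1)}$. Pinsker (1980) finds the constant, and Horowitz, Klemelä and Mammen (2006) carry such constants over to additive models. The smallest detectable distance has order $\rho_n^*=n^{-2\eta/(4\eta+1)}$ (Ingster, 1993), and Ermakov (1990) finds the best power at that distance. The standard procedures for the two tasks use bandwidths of different orders.

Fan, Zhang and Zhang (2001) show that the maximum likelihood ratio test over a Sobolev ball misses the rate $\rho_n^*$. Their GLR test recovers it by choosing the smoothing parameter for testing, and Fan and Jiang (2005) extend this test to (1). Hong and Lee (2013) introduce the LF test and show that it beats the GLR test in Pitman efficiency. Chatla (2022) develops both tests for the simplified smooth backfitting estimator of Huang and Yu (2019). That paper reports the rate $\rho_n^*$ at a testing bandwidth, the Pitman ordering for local constant fits, and the Wilks phenomenon over a range that includes estimation bandwidths. It suggests that estimation bandwidths may be useful for testing, and advises using both statistics.

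This leaves open how much power a good estimator can deliver. The closest negative results that we know concern a single estimator or a one-parameter family. Besides the result of Fan, Zhang and Zhang, Liu and Cheng (2018) prove that an LF-type test based on gradient descent needs a stopping time of a different order from the one for estimation. Liu, Shang and Cheng (2018) find a similar difference in tuning for kernel ridge regression. These results do not say whether a smoother of another shape could do both jobs. Our formulation follows the spirit of the plug-in property of Bickel and Ritov (2003), and of the trade-off between global and pointwise risks in Cai, Low and Zhao (2007).

We optimize over all linear smoothers, under the assumptions of Section 4. The impossibility results are for Gaussian errors. Theorem 1 gives the risk, null distribution and power for a class of two-scale fits. Theorem 2, the main result, gives the largest power that the GLR test, or the GLR test corrected by the LF statistic, can guarantee at a prescribed estimation efficiency. Corollary 1 evaluates this bound. Theorem 3 solves the same problem for the LF test, for which the loss is polynomial in $n$. So among rate-optimal linear fits, the Pitman ordering of the two tests is reversed in worst-case power. Theorem 4 shows that simplified smooth backfitting misses $\rho_n^*$ at every bandwidth order other than the testing one, within the range $n^{-2/(2\eta+1)}\lesssim h\to0$.

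Section 2 describes the fits and Section 3 the statistics. Section 4 states the results, and Section 5 tabulates the bound. The proofs are in the Supplementary Material.

## 2 Linear Fits

Write $\mathbf y$, $\mathbf m$ and $\boldsymbol\epsilon$ for the vectors of responses, regression values and errors, and $\mathcal X$ for the design. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms.

### 2.1 Smoother Matrices

A *pair of linear fits* consists of two $n\times n$ matrices. The full fit is $W\mathbf y$, where $W$ is any measurable function of $\mathcal X$. The null fit is $W_0\mathbf y$, where $W_0$ is any measurable function of the observed values of the first $d-1$ covariates. Neither matrix has to be symmetric or shrinking.

Simplified smooth backfitting is one example. Take a bounded, symmetric, compactly supported density $\mathcal K$. Let $\omega_{ij}(z)\propto\mathcal K\{(z-X_{ij})/h_j\}$ be normalized to integrate to one on $[0,1]$. Define the symmetric matrix $H_j$ by
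$$x^T(I-H_j)x=\int_0^1\min_{\deg p\le p_j}\sum_i\{x_i-p(X_{ij})\}^2\omega_{ij}(z)\,dz. \tag{3}$$
Let $G_j$ project onto the polynomials of degree at most $p_j$ in the $j$th covariate, and let $G$ project onto the sum of these spaces. With $S_j=H_j-G_j$, $A_j=(I-S_j)^{-1}S_j$ and $A=\sum_jA_j$, the smoother in Chatla (2022) is
$$W=G+A(I+A)^{-1}(I-G). \tag{4}$$
Its null counterpart omits the last covariate.

### 2.2 Estimation

Let $\varphi_k(x)=\sqrt2\cos(\pi kx)$ and
$$\Theta=\Big\{\sum_{k\ge1}\theta_k\varphi_k:\ \sum_{k\ge1}k^{2\eta}\theta_k^2\le R^2\Big\}.$$
Let $\mathcal M$ consist of the regression functions in (1) with $m_0\in\mathbb R$ and $m_1,\ldots,m_d\in\Theta$. Let $\mathcal M_0$ be its subset with $m_d=0$. We scale the errors to have variance one. The risk of $W$ is
$$\mathcal R(W)=\sup_{\mathcal M}\frac1nE\big(\|W\mathbf y-\mathbf m\|^2\mid\mathcal X\big)=\frac1n\sup_{\mathcal M}\|(I-W)\mathbf m\|^2+\frac1n\|W\|_F^2,$$
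and $\mathcal R_0(W_0)$ is defined likewise over $\mathcal M_0$. Put
$$a=\int_0^1(1-t^\eta)^2dt=\frac{2\eta^2}{(\eta+1)(2\eta+1)},\qquad b=\int_0^1(1-t^{2\eta})^2dt=\frac{8\eta^2}{(2\eta+1)(4\eta+1)}.$$
Pinsker's asymptotic minimax risk for one component at sample size $x$ is
$$\mathcal P(x)=\min_{N>0}\{R^2N^{-2\eta}+aN/x\}.$$

A pair has *efficiency at least $e_n$* if
$$\max\{\mathcal R(W),\mathcal R_0(W_0)\}\le(d-1)\mathcal P(n)+\mathcal P(e_nn)\{1+o_p(1)\}. \tag{5}$$
The excess risk allowed is therefore that of estimating $m_d$ from a fraction $e_n$ of the sample. Any pair whose risks are at most a constant times $n^{-2\eta/(2\eta+1)}$ satisfies (5) with a constant $e_n=e>0$. Throughout,
$$\underline e_n:=n^{-1/(4\eta+1)^2}\le e_n\le1.$$

We now define the fits that attain our bounds. Set
$$N_n=(e_nn)^{1/(2\eta+1)},\qquad M_n=n^{2/(4\eta+1)},\qquad \nu_n=n\mathcal P(e_nn),$$
$$k_0=2\lceil N_n/\log n\rceil,\qquad K=2\lceil M_n^{9/8}\rceil.$$
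Let $\phi_{jk}=n^{-1/2}(\varphi_k(X_{1j}),\ldots,\varphi_k(X_{nj}))^T$. Let $Z$ have the columns $n^{-1/2}\mathbf 1$ and $\phi_{jk}$, for $j\le d$ and $k\le K$. We call the constant column and those with $k\le k_0$ *low*, and the others *high*. The *two-scale fit* is
$$W=Z\Lambda(Z^TZ)^{-1}Z^T, \tag{6}$$
where the block diagonal matrix $\Lambda$ acts on the least squares coefficients as follows.

- Low coefficients are unchanged.
- For $j<d$, the high coefficient of $\phi_{jk}$ is multiplied by $\{1-(k/N^\circ)^\eta\}_+$, where $N^\circ$ is the minimizer in $\mathcal P(n)$.
- For $j=d$, choose nonrandom complex weights with $w_{2l-1}=w_{2l}$, and $w_k=1$ for $k\le k_0$. The coefficients with indices $2l-1$ and $2l$ are multiplied by
$$\begin{pmatrix}\operatorname{Re}w_{2l}&-\operatorname{Im}w_{2l}\\ \operatorname{Im}w_{2l}&\operatorname{Re}w_{2l}\end{pmatrix}.$$

The null fit is (6) computed without the columns $\phi_{dk}$. Real weights give ordinary shrinkage, and they suffice for the GLR and LF tests themselves.

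## 3 Test Statistics

### 3.1 The Generalized Likelihood Ratio Test

With $RSS_1=\|(I-W)\mathbf y\|^2$ and $RSS_0=\|(I-W_0)\mathbf y\|^2$, the GLR statistic is
$$\lambda_n=\frac n2\,\frac{RSS_0-RSS_1}{RSS_1}.$$
Its logarithmic and $F$ versions are increasing transformations, so they give the same tests.

### 3.2 The Loss Function Test

Let $D=W-W_0$. For a loss function $L$, the LF statistic is
$$q_n=\frac{\sum_iL\{(D\mathbf y)_i\}}{RSS_1/n}.$$
We also combine the two statistics. With quadratic loss, put
$$T_\gamma=2\lambda_n-\gamma q_n,\qquad0\le\gamma<1,$$
so that $T_0$ gives the GLR test.

A coefficient fitted with weight $w$ contributes its square times $\psi(w)$ to the numerator of a statistic. The *weight function* $\psi$ is
$$\psi_\gamma(w)=1-|1-w|^2-\gamma|w|^2=2\operatorname{Re}w-(1+\gamma)|w|^2$$
for $T_\gamma$, and $\psi(w)=|w|^2$ for $q_n$.

## 4 Asymptotic Results

We use the following conditions.

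**(A1)** The covariate vectors are i.i.d. Their density $f$ on $[0,1]^d$ is Lipschitz, is bounded away from zero, and has uniform marginals.

**(A2)** The errors are i.i.d. and independent of $\mathcal X$, with mean zero, variance one and finite fourth moment.

**(A3)** The regression function belongs to $\mathcal M$, with fixed $\eta\ge2$ and $R>0$.

**(A4)** The loss satisfies $0\le L(sz)\le L(z)$ for $0\le s\le1$, and $L(z)=z^2+O(|z|^3)$ as $z\to0$.

Condition (A1) allows dependent covariates. The fit (6) uses $\eta$ and $R$, but not $f$. In Chatla (2022), $\eta=2(p_d+1)$. After normalization, (A4) includes the losses of that paper and of Hong and Lee (2013).

A test rejects when its statistic exceeds a critical value $t_n$, which may depend on $\mathcal X$. It has *level* $\alpha\in(0,1)$ if $\sup_{\mathcal M_0}\Pr(\text{reject}\mid\mathcal X)\le\alpha+o_p(1)$. Its guaranteed power is
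$$\operatorname{pow}(\rho)=\inf\{\Pr(\text{reject}\mid\mathcal X):m\in\mathcal M,\ \|m_d\|_2\ge\rho\}.$$
Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 4.1 Asymptotic Null Distributions

**Theorem 1** (Two-scale fits). *Assume (A1)–(A4). Let $T$ be $T_\gamma$ or $q_n$, computed from (6), and let $\psi$ be its weight function. Suppose that $\sum_k|w_k|^2=O(\nu_n)$. Suppose also that, for some $N\asymp N_n$, $M\le K$ and $\kappa\to0$ with $\kappa\ge M_n^{-1/2}$,*
$$|1-w_k|\le\min\{1,(k/N)^\eta\},\qquad\psi(w_k)\ge\kappa\{1-(k/M)^{2\eta}\}_+,\qquad k\le K. \tag{7}$$
*Put $\mu_n=\sum_k\psi(w_k)$ and $\sigma_n^2=2\sum_k\psi(w_k)^2$.*

*(i) Both risks are at most $\{1+o_p(1)\}\{(d-1)\mathcal P(n)+R^2N^{-2\eta}+n^{-1}\sum_k|w_k|^2\}$.*

*(ii) For every $t$, $\ \sup_{\mathcal M_0}\big|\Pr\{(T-\mu_n)/\sigma_n\le t\mid\mathcal X\}-\Phi(t)\big|=o_p(1)$.*

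*(iii) If $\rho_n^2\ge2R^2M^{-2\eta}$, the test with $t_n=\mu_n+z_\alpha\sigma_n$ satisfies*
$$\operatorname{pow}(\rho_n)\ge\Phi\big\{\kappa n(\rho_n^2-R^2M^{-2\eta})/\sigma_n-z_\alpha\big\}-o_p(1).$$

**Remark 1.** The constants $\mu_n$ and $\sigma_n$ depend only on the weights. The Wilks phenomenon therefore holds for all the tests constructed below.

### 4.2 Power of GLR and LF Tests

Define
$$M(\rho)=\Big\{\frac{(4\eta+1)R^2}{\rho^2}\Big\}^{1/(2\eta)},\qquad u_n(\rho)=\frac{n\{\rho^2-R^2M(\rho)^{-2\eta}\}}{\sqrt{2bM(\rho)}}.$$
If $u_n(\rho_n)\to u\in(0,\infty)$, then $\rho_n\asymp\rho_n^*$, and the best guaranteed power in Gaussian white noise tends to $\Phi(u-z_\alpha)$ (Ermakov, 1990; see also Ji and Nussbaum, 2017). Since $u_n(\rho)$ is proportional to $n$, a limiting power of $\Phi(\tau u-z_\alpha)$ corresponds to sample-size efficiency $\tau$.

Let $\mathcal W$ be the set of Riemann integrable functions $w:[0,1]\to\mathbb C$ with $|1-w(t)|\le t^\eta$. Put $V(w)=a/e-\int_0^1|w|^2$ and
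$$\tau_\gamma(e)^2=\sup_{w\in\mathcal W,\ V(w)>0}\ \frac{4V(w)}{4V(w)+\int_0^1\psi_\gamma(w(t))^2\,dt}, \tag{8}$$
where an empty supremum is zero.

**Theorem 2** (GLR test and its corrections). *Assume (A1)–(A3). Fix $e\in(0,1]$ and $\gamma\in[0,1)$, and let $u_n(\rho_n)\to u\in(0,\infty)$.*

*(i) Let the errors be Gaussian. For every pair of linear fits with efficiency at least $e$, every level $\alpha$ test based on $T_\gamma$ satisfies*
$$\operatorname{pow}(\rho_n)\le\Phi\{\tau_\gamma(e)u-z_\alpha\}+o_p(1).$$

*(ii) Let $e<1$. For any error distribution in (A2), some two-scale pair with efficiency at least $e$ gives a level $\alpha$ test based on $T_\gamma$ with*
$$\operatorname{pow}(\rho_n)\ge\Phi\{\tau_\gamma(e)u-z_\alpha\}-o_p(1).$$

**Corollary 1.** *The efficiency in Theorem 2 has the following properties.*

*(i) For the GLR test and $0<e<1$,*
$$\Big(\frac1e-1\Big)\Big(\frac1{\tau_0(e)^2}-1\Big)=\frac{\eta+1}{4\eta+1}.$$

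*(ii) $\tau_\gamma(1)=0$ for every $\gamma\in[0,1)$.*

*(iii) $\sup_{0\le\gamma<1}\tau_\gamma(e)=1$ if and only if $e\le\eta/(\eta+1)$.*

**Remark 2.** An arbitrarily small fixed sacrifice in estimation efficiency lets the GLR test attain the rate $\rho_n^*$. With no sacrifice, its guaranteed power at every multiple of $\rho_n^*$ is asymptotically at most its level.

The best fit adds a long, faint tail to Pinsker's weights. The tail has Ermakov's shape, length of order $M_n$ and height of order $(N_n/M_n)^{1/2}$. A small weight $w$ costs only $w^2$ in estimation variance, but enters the GLR statistic as $2w$.

**Remark 3.** The GLR test loses power through the noise in the first $O(N_n)$ coefficients, which any good estimator must retain. Subtracting $\gamma q_n$ cancels part of this noise and leaves the tail unchanged to first order. For $e\le\eta/(\eta+1)$, complex weights make the cancellation complete as $\gamma\uparrow1$. The corresponding smoothers are not symmetric.

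For the LF test alone, put $a_4=\int_0^1(1-t^\eta)^4dt$ and
$$V_n(N)=\nu_n-nR^2N^{-2\eta}-aN,\qquad\Psi_n=\max_{N>0}\frac{V_n(N)}{\sqrt{2a_4N}},$$
$$\tilde M(\rho)=\Big\{\frac{(2\eta+1)R^2}{\rho^2}\Big\}^{1/(2\eta)},\qquad\tilde u_n(\rho)=\frac{n\rho^2\Psi_n}{\tilde M(\rho)}.$$
When $L$ is not quadratic, we consider only pairs for which
$$\max_i(DD^T)_{ii}\le n^{-1/2}\quad\text{with probability tending to one}. \tag{9}$$
The two-scale pairs satisfy (9).

**Theorem 3** (LF test). *Assume (A1)–(A4), and (9) if $L$ is not quadratic. In (i) and (ii), let $\limsup e_n<1$, $e_n/\underline e_n\to\infty$ and $\tilde u_n(\rho_n)\to u\in(0,\infty)$.*

*(i) With Gaussian errors, every level $\alpha$ LF test from a pair with efficiency at least $e_n$ has $\operatorname{pow}(\rho_n)\le\Phi(u-z_\alpha)+o_p(1)$.*

*(ii) Some two-scale pair with efficiency at least $e_n$ gives a level $\alpha$ LF test with $\operatorname{pow}(\rho_n)\ge\Phi(u-z_\alpha)-o_p(1)$.*

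*(iii) With Gaussian errors and $e_n/\underline e_n\to\infty$, every level $\alpha$ LF test from a pair with efficiency at least $e_n$ has $\operatorname{pow}(s\rho_n^*)\le\alpha+o_p(1)$ for every fixed $s>0$.*

*(iv) Some two-scale pair with efficiency at least $\underline e_n$ gives a level $\alpha$ LF test with $\operatorname{pow}(s\rho_n^*)\ge\Phi(cs^2-z_\alpha)-o_p(1)$ for every fixed $s\ge\sqrt2R$, where $c>0$ is a constant.*

**Remark 4.** For constant $e_n<1$, the distance at which $\tilde u_n\asymp1$ has order
$$n^{-\eta(4\eta+3)/\{2(2\eta+1)^2\}}.$$
This exceeds $\rho_n^*$ by a power of $n$. Hence the Pitman advantage of the LF test in Hong and Lee (2013) and Chatla (2022, Theorem 5) cannot be made uniform over Sobolev alternatives and linear fits. For the pair in Theorem 2(ii) with $\gamma=0$, the GLR test attains $\rho_n^*$, and the LF test from the same fitted values does not.

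The last result concerns the smoother (4), which cannot produce the tail of Remark 2. It is the analogue for (4) of Theorem 3.6 in Liu and Cheng (2018).

**Theorem 4** (Simplified smooth backfitting). *Assume (A1)–(A3) with Gaussian errors. Use (4) with fixed degrees and nonrandom bandwidths $h_j\asymp h$, where $n^{-2/(2\eta+1)}\lesssim h\to0$. Suppose that the inverses defining (4) exist with probability tending to one. Put*
$$\bar\rho_n=\max\big\{(nh^{1/2})^{-1/2},\ (nh^{-1/2})^{-\eta/(2\eta+1)}\big\}.$$
*If $\rho_n=o(\bar\rho_n)$, every level $\alpha$ GLR test or quadratic LF test has $\operatorname{pow}(\rho_n)\le\alpha+o_p(1)$.*

**Remark 5.** We have $\bar\rho_n\asymp\rho_n^*$ only when $h\asymp n^{-2/(4\eta+1)}$. Within the stated range, the bandwidth order in Theorem 4 of Chatla (2022) is therefore necessary, whatever the kernel and the polynomial degrees.

## 5 Numerical Comparison of GLR and LF Tests

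Table 1 evaluates Corollary 1(i). The risk ratio is $\mathcal P(en)/\mathcal P(n)$.

**Table 1.** Best testing efficiency of the GLR test.

| $e$ | 0.50 | 0.75 | 0.90 | 0.99 | 1 |
|---|---|---|---|---|---|
| Risk ratio, $\eta=2$ | 1.741 | 1.259 | 1.088 | 1.008 | 1 |
| $\tau_0(e)$, $\eta=2$ | 0.866 | 0.707 | 0.500 | 0.171 | 0 |
| $\tau_0(e)$, $\eta=4$ | 0.879 | 0.729 | 0.524 | 0.182 | 0 |

For $\eta=2$, a 9% increase in the risk allotted to the tested component buys half of Ermakov's efficiency. The corrected statistic comes arbitrarily close to full efficiency when $e\le2/3$. The LF test has efficiency zero in every column, and for $\eta=2$ its best rate is $n^{-11/25}$ rather than $n^{-4/9}$.

These figures are limits. The two scales separate slowly, since $M_n/N_n\asymp n^{1/45}$ for $\eta=2$ and fixed $e$, so the table should not be read as a finite-sample prediction.

## 6 Summary and Conclusions

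For linear fits under (A1)–(A4), the conflict between estimation and testing depends on the statistic. For the GLR test it affects only the constants, and Corollary 1 gives the exact exchange. For the LF test, subject to (9) for nonquadratic losses, it affects the rates. The LF statistic remains useful as a correction subtracted from the GLR statistic.

The bounds do not cover nonlinear fits, including fits whose bandwidths are selected from the responses. The corresponding trade-off for unknown smoothness is also left open.

## References

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31, 1033–1053.

Cai, T. T., Low, M. G. and Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* 13, 1–19.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 233–248.

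Chatla, S. B. (2022). Nonparametric inference for additive models estimated via simplified smooth backfitting. arXiv:2209.07079.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75, 261–277.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory of Probability and Its Applications* 35, 667–679.

Fan, J. and Jiang, J. (2005). Nonparametric inferences for additive models. *Journal of the American Statistical Association* 100, 890–907.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Annals of Statistics* 29, 153–193.

Hong, Y. and Lee, Y.-J. (2013). A loss function approach to model specification testing and its relative efficiency. *Annals of Statistics* 41, 1166–1203.

Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* 12, 271–298.

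Huang, L.-S. and Yu, C.-H. (2019). Classical backfitting for smooth-backfitting additive models. *Journal of Computational and Graphical Statistics* 28, 386–400.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics* 2.

Ji, P. and Nussbaum, M. (2017). Sharp minimax adaptation over Sobolev ellipsoids in nonparametric testing. *Electronic Journal of Statistics* 11, 4515–4562.

Liu, M. and Cheng, G. (2018). Early stopping for nonparametric testing. arXiv:1805.09950.

Liu, M., Shang, Z. and Cheng, G. (2018). Nonparametric testing under random projection. arXiv:1802.06308.

Pinsker, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems of Information Transmission* 16, 120–133.

---

# Supplementary Material

## S1 Required Lemmas

The letters $c$ and $C$ denote positive constants that may change from line to line. We use two published facts.

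**(F1)** If $p$ is a nonzero polynomial of degree at most two in a standard normal vector, then $\Pr\{|p|\le x(Ep^2)^{1/2}\}\le C\sqrt x$ for all $x>0$, with $C$ universal (Carbery and Wright, 2001).

**(F2)** Under (A2), if $B_n$ is symmetric with zero diagonal and $\|B_n\|/\|B_n\|_F\to0$, then $\boldsymbol\epsilon^TB_n\boldsymbol\epsilon/(\sqrt2\|B_n\|_F)$ is asymptotically standard normal (de Jong, 1987, Theorem 5.2).

Let $\Gamma=Z^TZ$. Let $\Gamma_0$ be block diagonal, equal to $\Gamma$ on the low block and to the identity on the high block. We abbreviate $\phi_k=\phi_{dk}$.

**Lemma 1** (The design). *Assume (A1). In this lemma, let $k_0\le K$ be any integers with $k_0\to\infty$ and $K^2/n\to0$.*

*(a) With probability tending to one, the eigenvalues of $\Gamma$ lie in $[c,C]$. Also $\|\Gamma-\Gamma_0\|=O_p(k_0^{-1}+K/\sqrt n)$, and the Gram matrix of $\phi_1,\ldots,\phi_K$ is $I+O_p(K/\sqrt n)$.*

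*(b) Every null smoother satisfies $\sum_{k_0<k\le K}\|W_0\phi_k\|^2=O_p(k_0^{-2}+K/n)\|W_0\|_F^2$.*

*(c) With probability tending to one, $\sum_i\{\sum_{k>K}\theta_k\varphi_k(X_{ij})\}^2\le2R^2nK^{-2\eta}$ for every $j$ and every function in $\Theta$.*

*Proof.* For Lipschitz $g$, integration by parts and Bessel's inequality for the sine system give
$$\sum_{k>k_0}\Big(\int_0^1g\varphi_k\Big)^2\le\|g'\|_2^2/(\pi k_0)^2. \tag{10}$$

(a) The matrix $E\Gamma$ is the Gram matrix in $L^2(f)$ of a system that is orthonormal in $L^2([0,1]^d)$. Its eigenvalues therefore lie in $[\min f,\max f]$. Because the marginals are uniform, its within-covariate blocks are identities and the constant is orthogonal to the rest.

Apply (10) to the sections of the bivariate densities, and Bessel's inequality in the other variable. The between-covariate entries that involve a high index then have sum of squares $O(k_0^{-2})$. Each entry of $\Gamma$ has variance at most $4/n$, so $\|\Gamma-E\Gamma\|_F=O_p(K/\sqrt n)$. These facts give (a).

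(b) Condition on the first $d-1$ covariates. Then $W_0$ is fixed, and the entries of $\phi_k$ are independent with variances at most $2/n$. Let $\bar\phi_k$ be the conditional mean of $\phi_k$. The conditional densities of the last covariate are uniformly Lipschitz, so (10) gives $\sum_{k>k_0}\|\bar\phi_k\|^2\le Ck_0^{-2}$. The conditional mean of $\|W_0\phi_k\|^2$ is at most $(\|\bar\phi_k\|^2+2/n)\|W_0\|_F^2$. Sum over $k$ and apply Markov's inequality.

(c) Put $\Delta_{kl}=\phi_{jk}^T\phi_{jl}-1\{k=l\}$. By the Cauchy–Schwarz inequality, the sum divided by $n$ is at most
$$R^2K^{-2\eta}+R^2\Big\{\sum_{k,l>K}(kl)^{-2\eta}\Delta_{kl}^2\Big\}^{1/2}.$$
The second term is $O_p(K^{1-2\eta}/\sqrt n)=o_p(K^{-2\eta})$. ∎

**Conventions.** Return to the $k_0$ and $K$ of Section 2.2, and put $\delta=M_n^{-4/5}$. The conditions $\eta\ge2$ and $\underline e_n\le e_n\le1$ imply
$$M_n\le n^{2/9},\qquad M_n^{8/9}\le N_n\lesssim\nu_n\asymp N_n/e_n\lesssim M_n^{1-1/(8\eta+2)}.$$
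Consequently,
$$k_0^{-1}+K/\sqrt n=o(\delta),\quad\delta K=o(\sqrt{N_n}),\quad\delta^2\nu_n\to0,\quad nK^{-2\eta}\le1,\quad nk_0^{-2\eta}=O(K). \tag{11}$$

There are sets of designs, with probability tending to one, on which all of the following hold:

- the eigenvalue bound in Lemma 1(a), and $\|\Gamma-\Gamma_0\|\le\delta$;
- the sum in Lemma 1(b) is at most $\delta^2\|W_0\|_F^2$;
- the bound in Lemma 1(c);
- the assumed risk and level bounds with a nonrandom $o(1)$, and (9) where it is assumed.

It suffices to argue along an arbitrary sequence of designs from these sets. From now on the design is fixed in this way.

The next lemma replaces one prior by another that is harder to detect but shifts a given quadratic form at least as much. The form need not be asymptotically normal, which is what allows arbitrary smoother matrices.

**Lemma 2** (Comparison of priors). *Let $\boldsymbol\epsilon$ be standard normal, and let $(\phi_k)$ be finitely many vectors with Gram matrix $I+o(1)$ in operator norm. Let $\mathbf C\ne0$ be symmetric and $c_k=\phi_k^T\mathbf C\phi_k$. Suppose that $v_k,v_k'\ge0$ satisfy*
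$$\max_k(v_k+v_k')\to0,\qquad\sum_kv_kc_k\le\sum_kv_k'c_k,\qquad\limsup\|v'\|\le\sqrt2\,\bar u.$$
*Put $\mathbf g=\sum_k\xi_kv_k^{1/2}\phi_k$, with independent random signs $\xi_k$ that are independent of $\boldsymbol\epsilon$. Let $S(\mathbf y)=\mathbf y^T\mathbf C\mathbf y+o_p(\|\mathbf C\|_F)$ both for $\mathbf y=\boldsymbol\epsilon$ and for $\mathbf y=\mathbf g+\boldsymbol\epsilon$. If $\Pr\{S(\boldsymbol\epsilon)>0\}\le\alpha+o(1)$, then*
$$\Pr\{S(\mathbf g+\boldsymbol\epsilon)>0\}\le\Phi(\bar u-z_\alpha)+o(1).$$

*Proof.* Normalize so that $\|\mathbf C\|_F=1$. We have
$$E(\boldsymbol\epsilon^T\mathbf C\mathbf g)^2=\sum_kv_k\|\mathbf C\phi_k\|^2\le C\max_kv_k,$$
$$\operatorname{var}(\mathbf g^T\mathbf C\mathbf g)\le2\sum_{k,l}v_kv_l(\phi_k^T\mathbf C\phi_l)^2\le C\max_kv_k^2.$$
Hence
$$(\mathbf g+\boldsymbol\epsilon)^T\mathbf C(\mathbf g+\boldsymbol\epsilon)=\boldsymbol\epsilon^T\mathbf C\boldsymbol\epsilon+\sum_kv_kc_k+o_p(1).$$
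The same bounds give this expansion for the vector $\mathbf g'$ built from $v'$ and standard normal $\xi_k$. By (F1), $\sup_t\Pr(|\boldsymbol\epsilon^T\mathbf C\boldsymbol\epsilon-t|\le x)\le C\sqrt x$. So all the $o_p(1)$ terms change the probabilities in question by $o(1)$.

It follows that the test $\{\mathbf y^T\mathbf C\mathbf y>0\}$ has size at most $\alpha+o(1)$ under $N(0,I)$. It also follows that $\Pr\{S(\mathbf g+\boldsymbol\epsilon)>0\}$ is at most $o(1)$ plus the power of this test against $N(0,I+\Sigma)$, where $\Sigma=\sum_kv_k'\phi_k\phi_k^T$.

The eigenvalues $s_l$ of $\Sigma$ satisfy $\max_ls_l\to0$ and $\sum_ls_l^2\le2\bar u^2+o(1)$. Under $N(0,I)$, the log-likelihood ratio is
$$\frac12\sum_l\Big\{\frac{s_l\zeta_l^2}{1+s_l}-\log(1+s_l)\Big\},$$
with independent standard normal $\zeta_l$. Along any subsequence on which $\sum_ls_l^2\to2u'^2$, it converges to $N(-u'^2/2,u'^2)$, and $u'\le\bar u$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(u'-z_\alpha)$. ∎

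**Lemma 3** (Consequences of the risk bound). *Let a pair satisfy (5). For $k_0<k\le K$, choose $w_k\in\mathbb C$ with*
$$|w_k|=\|W\phi_k\|/\|\phi_k\|,\qquad|1-w_k|=\|(I-W)\phi_k\|/\|\phi_k\|,$$
*which is possible by the triangle inequality. Then there is $N$ with $N_n\lesssim N\lesssim\nu_n$ such that*
$$|1-w_k|\le(k/N)^\eta,\qquad nR^2N^{-2\eta}+\sum_{k_0<k\le K}|w_k|^2\le\nu_n\{1+o(1)\}. \tag{12}$$
*Moreover, $\|W\|_F^2+\|W_0\|_F^2=O(\nu_n)$ and $\sum_{k_0<k\le K}\|W_0\phi_k\|^2\to0$.*

*Proof.* The last statement follows from (5), Lemma 1(b) and (11).

Define $w_{jk}$ from $\phi_{jk}$ in the same way, for every $j$. Let $N_j^{-\eta}=\max_{k_0<k\le K}k^{-\eta}|1-w_{jk}|$, attained at $k_j$, where $N_j=\infty$ is allowed. Average the squared bias over the functions $m_j=\pm Rk_j^{-\eta}\varphi_{k_j}$ with independent signs, so that the cross terms vanish. The high columns have Gram matrix $I+O(\delta)$, so
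$$\sum_{j=1}^d\Big\{nR^2N_j^{-2\eta}+\sum_{k_0<k\le K}|w_{jk}|^2\Big\}\le\{1+o(1)\}\,n\mathcal R(W)=O(\nu_n). \tag{13}$$
Thus $N_j\gtrsim N_n$, and $k_0=o(N_j)$.

Since $|w_{jk}|\ge1-(k/N_j)^\eta$, the inner sum in (13) is at least $\{a-o(1)\}\min(N_j,K)$. As $\nu_n=o(K)$, this forces $N_j=O(\nu_n)$. Each term of (13) with $j<d$ is then at least $\{1-o(1)\}n\mathcal P(n)$. Subtract these terms, use (5), and take $N=N_d$. ∎

## S2 Proofs of the Theorems

Put $\Omega_1=(I-W)^T(I-W)$ and $\Omega_0=(I-W_0)^T(I-W_0)$. With quadratic loss, each statistic equals $\mathbf y^T\mathbf C^\circ\mathbf y/(RSS_1/n)$, where
$$\mathbf C^\circ=\Omega_0-\Omega_1-\gamma D^TD\quad\text{for }T_\gamma,\qquad\mathbf C^\circ=D^TD\quad\text{for }q_n.$$

### Proof of Theorem 1

All estimates are uniform over $\mathcal M$, and matrix remainders are in operator norm. The subscripts $L$ and $H$ select low and high indices. By Lemma 1(c) and (11), $\mathbf m=Z\beta+\mathbf r$ with $\|\mathbf r\|=O(1)$, where $\beta$ is $\sqrt n$ times the vector of retained coefficients.

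**Step 1: Risk.** We have $Z\Gamma^{-1}-Z=Z\Gamma^{-1}(I-\Gamma)$, so the high columns of $Z\Gamma^{-1}$ equal $Z_H+O(\delta)$. Hence
$$\|W\|_F\le C\sqrt{k_0}+\{1+O(\delta)\}\|\Lambda_H\|_F,\qquad\|\Lambda_H\|_F^2\le(d-1)aN^\circ+\sum_k|w_k|^2.$$
Next, $(I-W)Z\beta=Z_H(I-\Lambda_H)\beta_H$. By (7), its squared norm is at most
$$(1+\delta)\,nR^2\{(d-1)(N^\circ)^{-2\eta}+N^{-2\eta}\}.$$
Since $\|W\|=O(1)$, the remainder $\mathbf r$ is negligible. The same argument applies to $W_0$, which proves (i).

**Step 2: Diagonal form.** Let $\Pi$ project onto the column space of $Z$, and let $\Pi_0$ project onto that of the null fit. Let $Z_d$ and $\Lambda_d$ be the parts of $Z_H$ and $\Lambda_H$ that belong to the last covariate. By Step 1,
$$\Pi-W=Z_H(I-\Lambda_H)Z_H^T+O(\delta),\qquad\Omega_1=I-\Pi+(\Pi-W)^T(\Pi-W).$$
The analogous identities hold for the null fit.

Since $\|\Pi_0Z_d\|=O(\delta)$, the matrix
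$$U=(I-\Pi_0)Z_d\{Z_d^T(I-\Pi_0)Z_d\}^{-1/2}$$
has orthonormal columns and equals $Z_d+O(\delta)$. Also $Q=\Pi-\Pi_0-UU^T$ is a projection of rank $k_0$. On subtracting the identities for the two fits, the nuisance blocks cancel:
$$D=Q+U\Lambda_dU^T+O(\delta),$$
$$\Omega_0-\Omega_1=Q+U\{I-(I-\Lambda_d)^T(I-\Lambda_d)\}U^T+O(\delta).$$
The matrices $\Lambda_d^T\Lambda_d$ and $(I-\Lambda_d)^T(I-\Lambda_d)$ are diagonal, with entries $|w_k|^2$ and $|1-w_k|^2$. Therefore
$$\mathbf C^\circ=B+\Delta,\qquad B=\psi(1)Q+U\operatorname{diag}\{\psi(w_k)\}_{k>k_0}U^T, \tag{14}$$
where $\|\Delta\|=O(\delta)$ and $\Delta=\Pi\Delta\Pi$.

The matrix $B$ is nonnegative definite, with $B\Pi_0=0$, $\|B\|=O(1)$, $\operatorname{tr}B=\mu_n$ and $2\|B\|_F^2=\sigma_n^2$. By (7), $\psi(w_k)\ge\psi(1)/2$ for $k\le cN$. Thus $\sigma_n^2\gtrsim N_n$.

**Step 3: Noise.** Both fits reproduce the constant and the low nuisance columns, so these terms can be removed from $\mathbf y$ without changing $T$. The remaining nuisance part of $Z\beta$ lies in the range of $\Pi_0$, and its squared norm is $O(nk_0^{-2\eta})=O(K)$. Hence $\|\Pi\mathbf y\|^2\le Cn\|m_d\|_2^2+O_p(K)$.

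Write $\mathbf g=\sum_{k\le K}\beta_k\phi_k$ for the part of $Z\beta$ that comes from $m_d$. By (11) and (14),
$$\mathbf y^T\mathbf C^\circ\mathbf y=\boldsymbol\epsilon^TB\boldsymbol\epsilon+\{1+o_p(1)\}\,\mathbf g^TB\mathbf g+O(\delta n\|m_d\|_2^2)+o_p(\sigma_n). \tag{15}$$
Here the cross terms and the terms involving $\mathbf r$ are $O_p\{1+(\mathbf g^TB\mathbf g)^{1/2}\}$. They are absorbed by the inequality $\sqrt x\le\sigma_n^{-1/2}x+\sigma_n^{1/2}$.

We have $\Pi_{ii}\le CK/n$, so $\sum_iB_{ii}^2\le CK^2/n\to0$. The diagonal part of $\boldsymbol\epsilon^TB\boldsymbol\epsilon$ is therefore $\mu_n+o_p(1)$. Applying (F2) to the rest shows that $(\boldsymbol\epsilon^TB\boldsymbol\epsilon-\mu_n)/\sigma_n$ is asymptotically standard normal.

Finally,
$$RSS_1=\|(I-\Pi)(\boldsymbol\epsilon+\mathbf r)\|^2+\|(\Pi-W)\mathbf y\|^2=\|\boldsymbol\epsilon\|^2+O_p(K).$$
So $RSS_1/n=1+O_p(n^{-1/2})$. Multiplying a critical value $\mu_n+t\sigma_n=O(K)$ by this factor changes it by $o_p(1)$. With $m_d=0$ in (15), this proves (ii) for quadratic loss.

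**Step 4: Signal.** In this step $\beta$ contains only the coefficients of $\mathbf g$. We have $U^T\mathbf g=\beta_H+O(\delta\|\beta\|)$. The inequality $\Gamma\succeq\Gamma_0-\delta I$ gives
$$\|(I-\Pi_0)\mathbf g\|^2\ge c\|\beta_L\|^2+\|\beta_H\|^2-\delta\|\beta\|^2.$$
Thus $\|Q\mathbf g\|^2\ge c\|\beta_L\|^2-O(\delta\|\beta\|^2)$. Using (7), $\kappa\to0$ and $M\le K$, we obtain
$$\mathbf g^TB\mathbf g\ge\kappa n\big(\|m_d\|_2^2-R^2M^{-2\eta}\big)-O(\delta n\|m_d\|_2^2).$$
If $\|m_d\|_2^2\ge2R^2M^{-2\eta}$, the first term is at least $\kappa n\|m_d\|_2^2/2$. It then dominates the $\delta$ terms here and in (15), because $\delta=o(\kappa)$. This proves (iii) for quadratic loss.

**Step 5: Other losses.** The vector $z=D\mathbf y$ lies in the range of $\Pi$, so $\|z\|_\infty\le C(K/n)^{1/2}\|z\|$. Since $KM_n^3/n\to0$, (A4) gives $\sum_iL(z_i)=\|z\|^2+o(1)$ uniformly on $\|z\|^2\le M_n$. Outside this ball, monotonicity along rays gives $\sum_iL(z_i)\ge M_n-o(1)$.

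The critical values for $q_n$ are $O(\nu_n)=o(M_n)$. Replacing $L$ by the quadratic loss therefore amounts to moving them by $o(1)$, and (ii) and (iii) follow. Also $(DD^T)_{ii}\le C\Pi_{ii}\le Cn^{-3/4}$, which verifies (9). ∎

### A reduction for the impossibility results

Take any pair satisfying (5), with $w_k$ and $N$ from Lemma 3. Put $r_n=(\nu_n/n)^{1/2}$. We use the level condition only at $m=0$.

At $m=0$, both $\|W\boldsymbol\epsilon\|$ and $\|W_0\boldsymbol\epsilon\|$ are $O_p(\nu_n^{1/2})$. Both residual sums of squares then equal $\|\boldsymbol\epsilon\|^2+O_p(nr_n)$, so $T_\gamma$ and the quadratic $q_n$ are $O_p(nr_n)$. The level condition forces $t_n\ge-Cnr_n$. If $t_n>Cnr_n$ with $C$ large, lowering it to $Cnr_n$ cannot decrease the power and keeps the size at $m=0$ below $\alpha$. We may thus assume that $t_n/n=O(r_n)$.

The test rejects when $\mathbf y^T\mathbf C\mathbf y>0$, where $\mathbf C=\mathbf C^\circ-(t_n/n)\Omega_1$. For $k_0<k\le K$,
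$$c_k=\phi_k^T\mathbf C\phi_k=\|\phi_k\|^2\psi(w_k)+O\big\{(r_n+\|W_0\phi_k\|)(1+|w_k|^2)\big\}. \tag{16}$$
Put $\ell_k=(c_k)_+$ for $k_0<k\le N$, and $\ell_k=0$ otherwise. On this range $|w_k|\le2$, so $\ell_k=\psi(w_k)_++o(1)$ uniformly.

The vector $\mathbf g$ of Lemma 2 corresponds to $m_d=n^{-1/2}\sum_k\xi_kv_k^{1/2}\varphi_k$, with all other terms of (1) equal to zero. For every choice of signs, this function belongs to the alternative provided that
$$\sum_kv_k=n\rho_n^2,\qquad\sum_kk^{2\eta}v_k\le nR^2. \tag{17}$$
In that case the average power over the signs is an upper bound for $\operatorname{pow}(\rho_n)$.

### Proof of Theorem 2

We first show that (8) is unchanged if $\psi_\gamma$ is replaced by its positive part, or if $w$ is required to satisfy $\psi_\gamma(w)\ge0$. For $\gamma=0$ this inequality always holds. For $\gamma>0$, put $x=|1-w|$, and define $w'$ in the closed upper half-plane by
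$$|1-w'|=x,\qquad|w'|^2=\min\{|w|^2,(1-x^2)/\gamma\}.$$
Such a point exists because $(1-x^2)/\gamma\ge(1-x)^2$, and it depends continuously on $w$. Then $w'\in\mathcal W$, $\psi_\gamma(w')=\psi_\gamma(w)_+$ and $V(w')\ge V(w)$, which proves the claim.

**Part (i).** Here $N\asymp\nu_n\asymp N_n=o(M_n)$. Define $w(t)=w_{\lfloor Nt\rfloor}$ when $\lfloor Nt\rfloor>k_0$, and $w(t)=1$ otherwise. By (12), $w\in\mathcal W$. The definition of $\mathcal P$ gives $\nu_n-nR^2N^{-2\eta}\le aN/e$. Therefore
$$\sum_{N<k\le K}|w_k|^2\le N\{V(w)+o(1)\},\qquad\|\ell\|^2=N\Big\{\int_0^1\psi_\gamma(w)_+^2+o(1)\Big\}. \tag{18}$$
The integral is bounded away from zero on $\mathcal W$, since $\psi_\gamma(w(t))\ge(1-\gamma)/2$ for small $t$.

Fix $\zeta\in(0,1)$ and let $M'=(1-\zeta)M(\rho_n)\asymp M_n$. Take Ermakov's profile $v_k\propto1-(k/M')^{2\eta}$ on $N<k\le M'$, and $v_k=0$ elsewhere, normalized so that $\sum_kv_k=n\rho_n^2$. Riemann sums give
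$$\sum_kk^{2\eta}v_k\sim(1-\zeta)^{2\eta}nR^2,\qquad\|v\|^2\to\frac{2u^2}{1-\zeta},\qquad\max_kv_k=O(M_n^{-1/2}).$$
In particular, (17) holds for large $n$.

Let $x=(\sum_kv_kc_k)_+/\|v\|$. The remainder in (16) contributes to $x$ at most a constant times
$$r_n\sqrt K+\Big(\sum_{k_0<k\le K}\|W_0\phi_k\|^2\Big)^{1/2}+\nu_nM_n^{-1/2}=o(\sqrt N).$$
Since $\psi_\gamma(w_k)\le2|w_k|$, the Cauchy–Schwarz inequality and (18) yield $x^2\le4N\{V(w)_++o(1)\}$. Hence
$$\frac{x^2}{x^2+\|\ell\|^2}\le\tau_\gamma(e)^2+o(1).$$

Now define
$$v'=\frac{x}{x^2+\|\ell\|^2}\big(xv+\|v\|\ell\big).$$
The vectors $v$ and $\ell$ have disjoint supports, and $\sum_k\ell_kc_k=\|\ell\|^2$. Therefore
$$\sum_kv_k'c_k=x\|v\|\ge\sum_kv_kc_k,\qquad\|v'\|^2=\|v\|^2\frac{x^2}{x^2+\|\ell\|^2}.$$
Also $\max_kv_k'\le\max_kv_k+C/\|\ell\|\to0$. Lemma 2 applies with $\bar u=\tau_\gamma(e)u(1-\zeta)^{-1/2}$. Let $\zeta\downarrow0$.

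**Part (ii).** Fix $w\in\mathcal W$ with $V=V(w)>0$ and $\psi_\gamma(w)\ge0$. Let $N$ be the minimizer in $\mathcal P(en)$, and put
$$M=M(\rho_n),\qquad\kappa=2\{NV/(bM)\}^{1/2},\qquad s=\kappa/(1-\gamma).$$
For odd $k>k_0$, define $w_k=w_{k+1}$ as follows.

- If $k\le N$, take $w_k=(1-s)w(k/N)+s$. Concavity of $\psi_\gamma$ gives $\psi_\gamma(w_k)\ge s\psi_\gamma(1)=\kappa$.
- If $k>N$, take the smaller real root of $\psi_\gamma(w_k)=\kappa\{1-(k/M)^{2\eta}\}_+$. Uniformly in $k$, it equals $\{1/2+o(1)\}\kappa\{1-(k/M)^{2\eta}\}_+$.

These weights satisfy (7), and Riemann sums give
$$\sum_k|w_k|^2\sim N\!\int_0^1|w|^2+\frac{\kappa^2bM}{4}=\frac{aN}e,\qquad\sigma_n^2\sim2N\Big\{\int_0^1\psi_\gamma(w)^2+4V\Big\}.$$
By Theorem 1, the pair has efficiency at least $e$ and the test has level $\alpha$. Moreover,
$$\frac{\kappa n(\rho_n^2-R^2M^{-2\eta})}{\sigma_n}=\frac{(8NV)^{1/2}u_n(\rho_n)}{\sigma_n}\to u\Big\{\frac{4V}{4V+\int_0^1\psi_\gamma(w)^2}\Big\}^{1/2}.$$
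Theorem 1(iii) now gives the result if the supremum in (8) is attained. Otherwise, apply it along a maximizing sequence whose index grows slowly enough with $n$. ∎

### Proof of Corollary 1

The function $w(t)=1-t^\eta$ minimizes both $|w|$ and $\psi_0(w)^2$ pointwise over $\mathcal W$. For this function, $V=a(1/e-1)$ and $\int\psi_0^2=b$. Since $b/(4a)=(\eta+1)/(4\eta+1)$, part (i) follows. When $e=1$, no $w$ has $V(w)>0$, which gives (ii).

For (iii), put $\Delta=\int_0^1(1-t^{2\eta})dt-a/e$. Then $\Delta\le0$ if and only if $e\le\eta/(\eta+1)$.

Suppose that $\Delta>0$. Every $w\in\mathcal W$ has
$$\int\psi_\gamma(w)\ge\int(1-t^{2\eta}-|w|^2)=\Delta+V(w).$$
When $V(w)>0$, this gives $\int\psi_\gamma(w)^2\ge\{\Delta+V(w)\}^2\ge4\Delta V(w)$. Thus $\tau_\gamma(e)^2\le1/(1+\Delta)$ for every $\gamma$.

Suppose that $\Delta\le0$. With $x=t^\eta$ and $s=1-\gamma$, choose $w$ in the closed upper half-plane so that
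$$|1-w|=x,\qquad|w|^2=1-x^2-2sx(1-x).$$
This is possible because the last expression lies between $(1-x)^2$ and $(1+x)^2$. Then $V(w)\ge cs$ and $0\le\psi_\gamma(w)\le2s$. Hence $\tau_\gamma(e)\to1$ as $\gamma\uparrow1$. ∎

### Proof of Theorem 3

**Orders of magnitude.** Let $\limsup e_n<1$. At the minimizer $N$ in $\mathcal P(e_nn)$, we have $V_n(N)=aN(1/e_n-1)\asymp\nu_n$. Always $V_n(N)\le\nu_n$, and $V_n(N)>0$ implies $N\gtrsim N_n$. Hence $\Psi_n\asymp\nu_n/\sqrt{N_n}$, and its maximizer satisfies $N\asymp N_n$ and $V_n(N)\asymp\nu_n$. Put
$$\chi_n=\Psi_n/\sqrt{M_n}\asymp(\underline e_n/e_n)^{(4\eta+1)/(4\eta+2)}.$$

In (i) and (ii), $\chi_n\to0$. The condition $\tilde u_n(\rho_n)\to u$ shows that $M=\tilde M(\rho_n)$ has order $M_n\chi_n^{1/(2\eta+1)}$. Thus $\chi_nM_n\lesssim M\lesssim M_n$, and
$$\frac{\nu_n}{M}\lesssim\frac{\nu_n^2}{N_nM}\lesssim\chi_n\to0. \tag{19}$$

**Part (i).** First take quadratic loss and use the reduction, with $N$ from Lemma 3. For $k\le N$ we have $|w_k|\ge1-(k/N)^\eta$. Together with (12), this gives
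$$\sum_{N<k\le K}|w_k|^2\le V_n(N)+o(\nu_n),\qquad\|\ell\|^2\ge\{a_4-o(1)\}N.$$

Fix $\zeta\in(0,1)$. Let $v_k$ be constant on $N<k\le(1-\zeta)M$ and zero elsewhere, with sum $n\rho_n^2$. By (19), $N=o(M)$. So $\sum_kk^{2\eta}v_k\sim(1-\zeta)^{2\eta}nR^2$ and (17) holds. Also $\max_kv_k\asymp1/\Psi_n\to0$.

The remainders in (16) sum to $O(r_nK)+o(\sqrt K)+o(\nu_n)=o(\nu_n)$. Therefore
$$\sum_kv_kc_k\le\frac{n\rho_n^2}{(1-\zeta)M}\{V_n(N)+o(\nu_n)\}.$$
Take $v'=(\sum_kv_kc_k)_+\,\ell/\|\ell\|^2$. Since $\nu_n/\sqrt N\lesssim\Psi_n$, the definition of $\Psi_n$ gives $\limsup\|v'\|\le\sqrt2u/(1-\zeta)$. Moreover $\max_kv_k'\le C/\|\ell\|\to0$. Apply Lemma 2 and let $\zeta\downarrow0$.

For a general loss, let $\mathbf y$ be $\boldsymbol\epsilon$ or $\mathbf g+\boldsymbol\epsilon$. Each $(D\mathbf y)_i$ is a linear form in independent signs and normal variables, with variance at most $2(DD^T)_{ii}$. By (9),
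$$E\sum_i|(D\mathbf y)_i|^3\le Cn^{-1/4}\|D\|_F^2=O(n^{-1/4}\nu_n)\to0.$$
So $\sum_iL\{(D\mathbf y)_i\}=\|D\mathbf y\|^2+o_p(1)$. The reduction of the critical value remains valid. Lemma 2 allows this remainder, because $\|\mathbf C\|_F\gtrsim\|\ell\|\to\infty$.

**Part (ii).** Let $N$ be the maximizer in $\Psi_n$, and put $\kappa=(2\eta+1)V_n(N)/(2\eta M)$. For odd $k>k_0$, set
$$w_k=w_{k+1}=\max\Big[1-(k/N)^\eta,\ \kappa^{1/2}\{1-(k/M)^{2\eta}\}_+^{1/2}\Big]. \tag{20}$$
By (19), $\kappa\to0$, and $\kappa\gtrsim M_n^{-1/9}$. The weights satisfy (7), and
$$\sum_kw_k^2\le\{1+o(1)\}\{aN+V_n(N)\},\qquad\sigma_n^2\le\{2+o(1)\}(a_4N+\kappa^2bM).$$
Theorem 1(i) gives efficiency at least $e_n$. By (19), $\kappa^2M=o(N)$. Finally,
$$\kappa n(\rho_n^2-R^2M^{-2\eta})=n\rho_n^2V_n(N)/M,$$
so Theorem 1(iii) gives the claimed power.

**Part (iii).** Replace $e_n$ by $\min(e_n,1/2)$. Then $\tilde u_n(s\rho_n^*)\asymp\chi_n\to0$. For any $u>0$, the solution of $\tilde u_n(\rho_n)=u$ therefore exceeds $s\rho_n^*$ for large $n$. Since $\operatorname{pow}$ is nondecreasing, part (i) gives the bound $\Phi(u-z_\alpha)+o_p(1)$. Let $u\downarrow0$.

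**Part (iv).** Take $e_n=\underline e_n$, so that $\chi_n\asymp1$. Use (20) with $M=M_n$ and the same formulas for $N$ and $\kappa$. Then $\kappa\to0$ and $\kappa^2M_n\asymp N$, so $\sigma_n\lesssim\kappa\sqrt{M_n}$. The risk bound of part (ii) is unchanged. Since $(\rho_n^*)^2=M_n^{-2\eta}=\sqrt{M_n}/n$, the shift in Theorem 1(iii) at $s\rho_n^*$ is at least a positive constant times $s^2-R^2\ge s^2/2$. ∎

### Proof of Theorem 4

Put $N=1/h$, so that $N^2/n\to0$. Since $\operatorname{pow}$ is nondecreasing, we may assume that $\rho_n\ge\bar\rho_n/\log n$. Put $M=\lfloor(R/\rho_n)^{1/\eta}\rfloor$. Then $M\to\infty$ and $M\lesssim M_n\log n$. By Lemma 1(a), we may restrict to designs for which the vectors $\phi_k$, $k\le M+N$, have Gram matrix $I+o(1)$.

**Step 1: A trace bound.** By (3), $H_j=\int_0^1J_z^{1/2}\Pi_zJ_z^{1/2}dz$, where $J_z=\operatorname{diag}\{\omega_{ij}(z)\}_i$ and $\Pi_z$ is a projection of rank at most $p_j+1$. Hence $0\preceq H_j\preceq I$ and $\operatorname{tr}H_j\le CN$. Since $H_jG_j=G_j$, the matrices $S_j$ and $A_j$ are nonnegative definite. Therefore
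$$\operatorname{tr}\{A(I+A)^{-1}\}\le\sum_j\operatorname{tr}\{A_j(I+A_j)^{-1}\}=\sum_j\operatorname{tr}S_j\le CN.$$
It follows that $W$, $W_0$ and $\mathbf C^\circ$ have operator norm $O(1)$ and nuclear norm $O(N)$.

Both statistics are thus $O_p(N)$ at $m=0$. As in the reduction, we may take $t_n=O(N)$. With $\mathbf C=\mathbf C^\circ-(t_n/n)\Omega_1$, this gives $\sum_{k\le M}c_k\le C\min(M,N)$.

Let $v_k=n\rho_n^2/M$ for $k\le M$, which satisfies (17). The bandwidth condition implies $\bar\rho_n\lesssim n^{-\eta/(2\eta+1)}$, so $v_k\to0$. The condition $\rho_n=o(\bar\rho_n)$ gives
$$\Big(\sum_kv_kc_k\Big)_+\le Cn\rho_n^2\min(1,N/M)=o(\sqrt N). \tag{21}$$

**Step 2: Frequencies that the fit retains.** We have $I-W=(I+A)^{-1}(I-G)$ and $(I+A)^{-2}\preceq(I+A)^{-1}\preceq I-S_d$. Choosing the constant polynomial $n^{-1/2}\varphi_k(z)$ in (3) gives $\phi_k^T(I-H_d)\phi_k\le C(kh)^2$. Consequently,
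$$\|(I-W)\phi_k\|^2\le C(kh)^2+4\|G\phi_k\|^2.$$
Since $G$ has bounded rank, $\sum_{k\le N}\|G\phi_k\|^2=O(1)$. For a small fixed $\zeta>0$, the set
$$\mathcal J=\{k:\zeta N/2<k\le\zeta N,\ \|(I-W)\phi_k\|\le1/4\}$$
therefore has cardinality of order $N$.

Apply Lemma 1(b) to the range $\zeta N/2<k\le\zeta N$. It gives
$$\sum_{k\in\mathcal J}\|W_0\phi_k\|^2=O_p(N^{-1}+N^2/n)=o_p(1).$$
So, for designs in a set of probability tending to one, $c_k\ge1/2$ on $\mathcal J$ for both statistics.

Put $v_k'=2(\sum_lv_lc_l)_+/|\mathcal J|$ on $\mathcal J$, and $v_k'=0$ elsewhere. Then $\sum_kv_k'c_k\ge\sum_kv_kc_k$, and $\|v'\|\to0$ by (21). Lemma 2 with $\bar u=0$ completes the proof. ∎
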